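# Distributional Policy Evaluation with Optimal Sample Complexity in Total Variation Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples are needed to learn the whole distribution of the discounted return of a policy. Let $H=1/(1-\gamma)$ be the effective horizon. For the Kolmogorov–Smirnov and total variation distances, the best bound we know of is $\tilde O(H^4/\epsilon^2)$ samples per state-action pair. We show that the optimal rate for both is $\tilde\Theta(H/\epsilon^2)$. The main step is to prove that a histogram of the return with $M$ cells costs $\tilde\Theta((M+H\log(1/\delta))/\epsilon^2)$ samples, so the number of cells multiplies neither the confidence term nor the horizon. We then treat unknown reward densities, and apply the results to policy selection and to learning from a single trajectory.

## 1 Introduction

Distributional policy evaluation involves a learner and a simulator. The learner holds a policy for an unknown Markov decision process (MDP). When it names a state and an action, the simulator draws a reward and a next state. After $n$ draws at every state-action pair, the learner must report the distribution of the discounted return from every starting point.

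The difficulty depends on how the error is measured. Zhang et al. (2023) proved that $n=\tilde O(H^4/\epsilon^2)$ suffices for each of the 1-Wasserstein, Kolmogorov–Smirnov (KS) and total variation (TV) distances. Their reward distributions are known, and have regular densities in the last two cases. The Wasserstein case was then settled at $\tilde\Theta(H^3/\epsilon^2)$ (Rowland et al., 2024; Peng et al., 2024). To our knowledge, the other two cases have remained open. They matter because Wasserstein accuracy alone does not control probabilities of events, such as the return falling in a prescribed set.

We settle both cases up to logarithmic factors: $\tilde\Theta(H/\epsilon^2)$ samples are necessary and sufficient. Returns lie in $[0,H]$, and this is also the cost of estimating the mean return within $\epsilon H$. On that scale, the whole density is no harder to learn than its mean.

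Our starting point is the work of Wang and Chen (2021) on bandits whose rewards are functions of full distributions. They estimate a distribution by a histogram, and observe that the number $M$ of cells only adds a term to the sample complexity, without multiplying $\log(1/\delta)$. The histogram can therefore be refined for free until this term reaches the main cost. We show that in an MDP this term does not multiply the horizon either. About $H$ cells are then free, and about $H$ cells are enough to recover the density.

The difference from the bandit model is that independent returns are expensive. One return may use $H$ samples of the same state, so the data may supply only $n/H$ independent returns. This is enough for the KS distance, where our upper bound is elementary. For histograms it gives $MH/\epsilon^2$, which is $H^2/\epsilon^2$ when $M=H$.

We instead record the return after every visit to a state. These returns are strongly dependent. However, any two of them are related by an affine contraction, so they can share a cell only near its fixed point. This limits the total effect of the dependence to $\tilde O(H)$ extra cells. A second argument arranges the states in $O(\log(H/\epsilon))$ layers, so that every state gets enough visits without exhausting the samples of another.

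### 1.1 Related works

Distributional reinforcement learning is surveyed by Bellemare et al. (2023). The closest work is Zhang et al. (2023), who analyze the return distribution of the empirical MDP. We use their sampling model with a different estimator. Wu et al. (2023) give TV guarantees for finite-horizon offline evaluation with function approximation, and Chandak et al. (2021) estimate the distribution function by importance sampling. For the mean return, the optimal rate is due to Azar et al. (2013), and our first lower bound uses a self-loop instance of their kind.

Wang and Chen (2021) work with independent observations. Their confidence radius $\sqrt{M/4n}+\sqrt{\log(1/\delta)/2n}$ comes from Berend and Kontorovich (2012). Proposition 1 below is its counterpart for returns.

Several of our tools are known. Building trajectories from stored transitions appears in Fonteneau et al. (2010) and Wang et al. (2020). Singh and Sutton (1996) analyze every-visit Monte Carlo for the mean. Gerstenberg et al. (2023) relate return distributions to random affine equations. It is also classical that dependence can have little effect on kernel density estimates (Castellana and Leadbetter, 1986). Such results assume regular joint densities, which returns need not have.

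## 2 Preliminaries

### 2.1 Models and definitions

A Markov reward process has a finite state set $\mathcal S$. At state $s$, a reward $R\in[0,1]$ and a next state $S'$ are drawn from an unknown joint law $P_s$. Fix $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$. Let $\eta_s$ be the law of the return $\sum_{t\ge0}\gamma^tR_t\in[0,H]$ when $S_0=s$. The learner receives $n$ independent samples from each $P_s$. It must estimate every $\eta_s$ within $\epsilon$, with overall probability at least $1-\delta$, where $\epsilon,\delta\in(0,1)$.

A stationary policy $\pi$ in an MDP defines such a process on the state-action pairs. A sample from the MDP becomes a sample from this process when we append a next action drawn from $\pi$. The return law from an MDP state is a known mixture of the $\eta_s$, and all our distances are jointly convex. Our upper bounds therefore hold for MDPs, with $n$ counted per state-action pair.

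Write $\Lambda_K$ and $\Lambda_{TV}$ for the KS and TV distances, and $\|f\|_{BV}$ for the variation of a function over $\mathbb R$.

**Definition 1.** A $(w,V)$-kernel is a probability density $\varphi$ that vanishes outside $[0,w]$ and has $\|\varphi\|_{BV}\le V/w$. We set
$$\Lambda_\varphi(\mu,\nu)=\Lambda_{TV}(\varphi*\mu,\varphi*\nu),\qquad M=H/w .$$

Every such kernel satisfies $\varphi\le V/(2w)$, and hence $V\ge2$. The uniform density on $[0,w]$ has $V=2$. For this kernel, $\Lambda_\varphi$ is the TV distance between histograms with cells of width $w$, averaged over the origin of the grid.

The distance $\Lambda_\varphi$ is jointly convex and satisfies the triangle inequality. Since $\|\varphi(\cdot-z)-\varphi\|_1\le V|z|/w$, we have
$$\Lambda_\varphi(\mu,\nu)\le \frac{Vz}{2w}\quad\text{if $\mu,\nu$ have a coupling with $|X-Y|\le z$.}\tag{1}$$

The results on densities use the following assumption. It covers densities with bounded Sobolev $W^{1,1}(\mathbb R)$ norm, the kind of condition used for TV by Zhang et al. (2023).

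**Assumption 1.** Under each $P_s$, the reward is independent of the next state and has a density $p_s$ with $\|p_s\|_{BV}\le V$.

The notation $\tilde O$ hides logarithmic factors in $H,V,M$ and the inverse accuracy. The dependence on $\delta$ and $|\mathcal S|$ is displayed in all theorems.

### 2.2 Example of applications

**Selecting the best policy under a general reward function.** A policy may be scored by any TV-Lipschitz function of its return distribution, such as its closeness to a target distribution. The learner must find the best of several candidates.

**Learning from a single trajectory.** When no simulator is available, the learner watches one long run and estimates the return distribution of a state that it visits often.

## 3 Algorithmic frameworks

This section presents two frameworks. The first treats one state, and the second applies it to all states within a fixed sample budget. Both propositions are proved in Appendix A.

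### 3.1 Every-visit framework

An excursion that leaves $s$ and comes back after $\tau$ steps defines the map $x\mapsto\sum_{t<\tau}\gamma^tR_t+\gamma^\tau x$. It sends the return after the excursion to the return before it.

More generally, let $A_1,A_2,\dots$ be i.i.d. affine maps of $[0,H]$ into itself, with slopes in $[0,\gamma]$. The limit $\lim_{r\to\infty}A_1\circ\cdots\circ A_r(0)$ exists by contraction. Denote its law by $\nu$.

**Algorithm 1: Every-visit framework**

1. **Input:** integers $m,N$ and maps $A_1,\dots,A_{N+m}$.
2. For $i=1,\dots,N$, compute $Y_i=A_i\circ A_{i+1}\circ\cdots\circ A_{i+m-1}(0)$.
3. **Return:** the empirical distribution $\hat\nu$ of $Y_1,\dots,Y_N$.

**Proposition 1.** *Let $\varphi$ be a $(w,V)$-kernel. Suppose that $m\ge H\log(eH)$, that $M\gamma^m\le1$, and that $N$ is a positive multiple of $m$. With probability at least $1-\delta$,*
$$\Lambda_\varphi(\hat\nu,\nu)\le \mathit{rad}(\delta):=\sqrt{\frac{V(M+36m)}{8N}}+2\sqrt{\frac{m\log(1/\delta)}{N}}+\frac{VM\gamma^m}{2}.$$

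### 3.2 Layered framework

We simulate the process by storing the samples of each state in a queue, and reading the next unread sample whenever that state is visited. An excursion from $s$ may spend a long time at another state and exhaust its queue. We therefore rank states by how often they return to themselves. Higher-ranked states are estimated first, and an excursion stops when it reaches one of them.

**Algorithm 2: Layered framework**

1. **Input:** integers $m,k,N$. Put $J=\lfloor\log_2(2m)\rfloor$.
2. Split the samples of each state into a pilot queue of length $2km$ and queues numbered $0,\dots,J$, each of length $80N$. Rewind the queues whenever a new starting state is treated. Report failure if a queue runs out.
3. For each $s$, use the pilot queues to simulate $k$ trajectories $S_0=s,\dots,S_{T-1}$. Each has an independent geometric length $T\ge1$ with mean $m$. Let $\hat g(s)\ge1$ be the average number of visits to $s$. Assign $s$ the level $\ell(s)=\min\{J,\lfloor\log_2\hat g(s)\rfloor\}$.
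4. For $j=J,\dots,0$ and each $s$ of level $j$:
   - Simulate $N+m$ excursions from $s$ on the queues numbered $j$. Each stops at the first $\tau\ge1$ with $S_\tau=s$, or $\ell(S_\tau)>j$, or $\tau=m$.
   - With $b=\sum_{t<\tau}\gamma^tR_t$, give each excursion the map
$$A(x)=\begin{cases}b+\gamma^\tau x&\text{if }S_\tau=s,\\ b+\gamma^\tau Z&\text{if }\ell(S_\tau)>j,\text{ with a fresh draw }Z\sim\hat\eta_{S_\tau},\\ b&\text{otherwise.}\end{cases}$$
   - Let $\hat\eta_s$ be the output of Algorithm 1 on these maps.
5. **Return:** $(\hat\eta_s)_{s\in\mathcal S}$.

The algorithm uses $n=2km+80(J+1)N$ samples per state and runs in polynomial time.

**Proposition 2.** *Assume the conditions of Proposition 1, together with $k\ge6\log(9|\mathcal S|/\delta)$ and $N\ge m\log(3|\mathcal S|/\delta)$. With probability at least $1-\delta$, Algorithm 2 does not fail and*
$$\max_s\Lambda_\varphi(\hat\eta_s,\eta_s)\le(J+2)\,\mathit{rad}\!\left(\frac{\delta}{3m|\mathcal S|}\right).$$

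## 4 Estimation Methods for Different Types of Distances

We begin with the KS distance, continue with the harder TV distance, and finish with lower bounds.

### 4.1 The case with $\Lambda_K$

Independent trajectories are enough here.

**Theorem 1.** *Suppose every $\eta_s$ has a density bounded by $C$. Then*
$$n=\left\lceil H\log\frac{2CH}{\epsilon}\right\rceil\left\lceil\frac{2}{\epsilon^2}\log\frac{2|\mathcal S|}{\delta}\right\rceil$$
*samples per state suffice for KS error $\epsilon$ at all states, with probability at least $1-\delta$. Under Assumption 1, one can take $C=V/2$.*

*Proof.* Call the two factors $m$ and $N$. For each $s$, rewind the queues and simulate $N$ trajectories of length $m$. No queue runs out, and the $N$ truncated returns are independent. By the DKW inequality and a union bound, all the empirical laws are within $\epsilon/2$ of the truncated return laws. Truncation moves a return by at most $H\gamma^m$, so it changes the distribution function by at most $CH\gamma^m\le\epsilon/2$.

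Under Assumption 1, $\eta_s$ is the convolution of $p_s\le V/2$ with a probability measure. ∎

### 4.2 The case with $\Lambda_{TV}$

#### 4.2.1 Arbitrary rewards at a fixed resolution

The first result needs no assumption on the process.

**Theorem 2.** *Let $\varphi$ be a $(w,V)$-kernel and put $L=\log(8VH(M+1)/\epsilon)$. With*
$$n=O\!\left(\frac{L^5}{\epsilon^2}\Big(VM+VH+H\log\frac{|\mathcal S|}{\delta}\Big)\right),$$
*Algorithm 2 achieves $\max_s\Lambda_\varphi(\hat\eta_s,\eta_s)\le\epsilon$ with probability at least $1-\delta$. Its parameters depend on $\varphi$ only through $M$ and $V$.*

*Proof.* Take $m=\lceil2HL\rceil$ and $k=\lceil6\log(9|\mathcal S|/\delta)\rceil$. Then $m\ge H\log(eH)$ and $M\gamma^m\le Me^{-2L}\le1$. Since $e^L\ge16H\ge32$, we have $8m\le24HL\le e^{2L}$. Hence
$$J+2\le\log_2(8m)\le3L\le e^L .$$
The third term of $\mathit{rad}$, multiplied by $J+2$, is thus at most $VMe^{-L}/2\le\epsilon/3$.

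Let $N$ be the smallest multiple of $m$ that makes each of the first two terms of $\mathit{rad}(\delta/(3m|\mathcal S|))$ at most $\epsilon/(9L)$. This choice also gives $N\ge m\log(3|\mathcal S|/\delta)$, so Proposition 2 bounds the error by $\epsilon$. Finally,
$$N=O\!\left(\frac{L^2}{\epsilon^2}\Big(VM+Vm+m\log\frac{3m|\mathcal S|}{\delta}\Big)\right),$$
where $m=O(HL)$, and both $\log m$ and $J$ are $O(L)$. ∎

The uniform kernel gives the following corollary.

**Corollary 1.** *Histograms of all return distributions with cell width $H/M$ can be learned within TV error $\epsilon$, averaged over the grid origin, from*
$$\tilde O\!\left(\frac{H\log(2|\mathcal S|/\delta)}{\epsilon^2}\right)+\tilde O\!\left(\frac{M}{\epsilon^2}\right)$$
*samples per state.*

Up to logarithms, the second term is what the cells would cost if every sample were an independent return.

#### 4.2.2 Known reward densities

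This is the setting of Zhang et al. (2023). The first reward serves as the kernel.

**Theorem 3.** *Under Assumption 1 with known densities $p_s$,*
$$n=\tilde O\!\left(\frac{H\,(V+\log(|\mathcal S|/\delta))}{\epsilon^2}\right)$$
*samples per state suffice for TV error $\epsilon$ at all states, with probability at least $1-\delta$.*

*Proof.* For each $s$, add a state $s^\circ$ with reward zero and the same next-state law as $s$. Give it half of the samples of $s$, with their rewards replaced by zero. The first reward is independent of the rest of the trajectory, so $\eta_s=p_s*\eta_{s^\circ}$.

Run Algorithm 2 on the enlarged process and output $p_s*\hat\eta_{s^\circ}$. Its TV error equals $\Lambda_{p_s}(\hat\eta_{s^\circ},\eta_{s^\circ})$. Each $p_s$ is a $(1,V)$-kernel, so $M=H$. Apply Theorem 2 to each of these kernels with failure probability $\delta/|\mathcal S|$. The parameters are the same for all of them, so one run suffices. ∎

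#### 4.2.3 Unknown reward densities

When $p_s$ is unknown, we use the smoothness created by adding many rewards. The estimator applies a flat-top kernel, a standard tool in density estimation (Devroye, 1992).

**Theorem 4.** *Under Assumption 1, with only $V$ known, the guarantee of Theorem 3 holds with*
$$n=\tilde O\!\left(\frac{H}{\epsilon^2}\Big(Ve^{2\sqrt{\log(1/\epsilon)/H}}+\log\frac{|\mathcal S|}{\delta}\Big)\right).$$

*Proof.* Write $\mathcal Ff(\omega)=\int e^{-i\omega x}f(x)\,dx$. Fix a real Schwartz function $\psi$ whose transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $U$ be the uniform density on $[0,1]$. Since $\mathcal FU$ has no zero in $[-2,2]$, we have $\psi=\chi*U$ for a Schwartz function $\chi$. Put $\psi_w(x)=\psi(x/w)/w$, and define $U_w$ in the same way. Then
$$\|\psi_w*(\hat\eta_s-\eta_s)\|_1\le2\|\chi\|_1\,\Lambda_{U_w}(\hat\eta_s,\eta_s).\tag{2}$$

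We next bound the bias. Define $\zeta$ by letting $\mathcal F\zeta(\omega)=1/(i\omega)$ for $|\omega|\ge1$ and interpolating linearly on $[-1,1]$. This transform and its derivative are square integrable, so $\zeta\in L^1$. The function $\zeta^w(x)=\zeta(x/w)$ has $L^1$ norm $w\|\zeta\|_1$, and its transform is $1/(i\omega)$ for $|\omega|\ge1/w$.

Condition on the sequence of states. The rewards are then independent, so for any $r\ge1$ the return has a density $f=f_0*\cdots*f_{r-1}*\mu$. Here $f_t$ is the density of $\gamma^tR_t$ and $\mu$ is a probability measure. The derivative $f_t'$ is a signed measure of norm at most $V\gamma^{-t}$. Comparing Fourier transforms gives
$$f-\psi_w*f=(\delta_0-\psi_w)*(\zeta^w*f_0')*\cdots*(\zeta^w*f_{r-1}')*\mu ,$$
where $\delta_0$ is the unit mass at zero. Put $c_1=1+\|\psi\|_1$ and $c_2=\|\zeta\|_1$. Since $\gamma^{-1}\le e^{2/H}$,
$$\|f-\psi_w*f\|_1\le c_1\big(c_2wVe^{(r-1)/H}\big)^r .$$

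Choose
$$\lambda=\log(c_1/\epsilon),\qquad r=\lceil\sqrt{H\lambda}\,\rceil,\qquad w=\frac{e^{-2\sqrt{\lambda/H}}}{c_2V}.$$
The bias is then at most $c_1e^{-r\sqrt{\lambda/H}}\le\epsilon$. Averaging over state sequences gives the same bound for the density $d_s$ of $\eta_s$.

Apply Theorem 2 to the $(w,2)$-kernel $U_w$ with accuracy $\epsilon/(2\|\chi\|_1)$. Here $M=c_2VHe^{2\sqrt{\lambda/H}}$, which yields the stated $n$. By (2), the function $\hat d=\psi_w*\hat\eta_s$ satisfies $\|\hat d-d_s\|_1\le2\epsilon$.

Output the density $d^*=\hat d_+/\int\hat d_+$. Since $\int\hat d=1$, we have $d^*\le\hat d_+$. The TV error is therefore
$$\int(d^*-d_s)_+\le\int(\hat d-d_s)_+=\tfrac12\|\hat d-d_s\|_1\le\epsilon.\qquad∎$$

**Corollary 2.** *If $\epsilon\ge e^{-H}$, the bound of Theorem 3 holds without knowledge of the reward densities.*

### 4.3 Lower bounds

**Theorem 5.** *There are absolute constants $c,\epsilon_0>0$ such that the following hold in the worst case, for all $\gamma\in[1/2,1)$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$.*

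*(a) Error $\epsilon$ in $\Lambda_K$ or $\Lambda_{TV}$ requires $n\ge cH\log(1/\delta)/\epsilon^2$. This holds even for two states with known reward densities satisfying Assumption 1 with $V=16$.*

*(b) For any kernel with $M\ge1$, error $\epsilon$ in $\Lambda_\varphi$ over all processes requires $n\ge c(M+H\log(1/\delta))/\epsilon^2$.*

*Proof.* Let state $s$ have the symmetric triangular reward density on $[0,1/4]$. At each step it stays in place with probability $1-q$, and otherwise moves to an absorbing state. The absorbing state has the same reward density shifted by $3/4$. Write $q=\theta(1-\gamma)/\gamma$. If $\tau$ is the absorption time, the mean return is a constant plus
$$\tfrac34H\,\mathbb E\gamma^\tau=\tfrac34H\,\frac{\theta}{1+\theta}.$$

Take $\theta_0=1/4$ and $\theta_1=1/4+11\epsilon\le1/2$. The two means differ by at least $4.4\,\epsilon H$, and convolution with $\varphi$ preserves this difference. Before or after convolution, both laws lie in an interval of length at most $2H$. On such an interval, the difference of the means is at most $2H\Lambda_K$. The two return laws are therefore more than $2\epsilon$ apart in each of $\Lambda_K$, $\Lambda_{TV}$ and $\Lambda_\varphi$.

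An accurate estimator thus distinguishes the two instances with both error probabilities at most $\delta$. Only the next states sampled at $s$ are informative, and each contributes KL divergence at most
$$\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le\frac{1300\,\epsilon^2}{H}.$$
The Bretagnolle–Huber inequality gives $n\ge H\log(1/(4\delta))/(1300\epsilon^2)$. This proves (a), and proves (b) when $M<4$.

For $M\ge4$, put $d=\lfloor M/2\rfloor$. Let $s$ have reward zero and move to one of $d$ absorbing states according to an unknown law. The $i$-th absorbing state has reward $i/d$. The possible returns are spaced by $\gamma H/d\ge w$, so $\Lambda_\varphi$ between two return laws equals the TV distance between the corresponding next-state laws. Projecting an accurate estimate onto this family learns an arbitrary law on $d$ points within $2\epsilon$. That requires $\Omega(d/\epsilon^2)$ samples. Combining the two bounds proves (b). ∎

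For fixed $V\ge16$, Theorems 1, 3 and 5 determine the KS and TV sample complexities up to logarithmic factors. Corollary 1 is optimal in the same sense.

## 5 Applications of Our Solutions

### 5.1 Selecting the best policy under a general reward function

Consider an MDP with known reward densities satisfying Assumption 1, a fixed initial state, and a finite set $\Pi$ of stationary policies. Score each return distribution by a function $\Phi$ with $|\Phi(\mu)-\Phi(\nu)|\le B\Lambda_{TV}(\mu,\nu)$. Suppose that the best policy leads by an unknown gap $\Delta>0$.

**Corollary 3.** *The best policy can be identified with probability at least $1-\delta$ using*
$$\tilde O\!\left(\frac{B^2H}{\Delta^2}\Big(V+\log\frac{|\Pi||\mathcal S|}{\delta}\Big)\right)$$
*samples per state-action pair.*

*Proof.* We use racing as in Wang and Chen (2021). In phase $i$, apply Theorem 3 to each surviving policy with accuracy $2^{-i}$ and failure probability $\delta/(2|\Pi|i^2)$. All policies share the same MDP samples. Remove every policy whose estimated score is more than $2B2^{-i}$ below the largest one.

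With probability at least $1-\delta$, all estimates in every phase $i$ are within $B2^{-i}$ of the true scores. The best policy then survives, and all others are removed once $4B2^{-i}<\Delta$. The phase costs grow geometrically, so the last phase determines the order of the total. ∎

### 5.2 Learning from a single trajectory

Suppose the chain is irreducible and we observe one trajectory. The excursions between successive visits to $s$ give i.i.d. maps whose limit law is $\eta_s$, so Algorithm 1 applies directly.

By Proposition 1, $\tilde O((M+H\log(2/\delta))/\epsilon^2)$ visits to $s$ suffice for its histogram. Under Assumption 1 and for $\epsilon\ge e^{-H}$, the smoothing step of Theorem 4 then gives TV error $\epsilon$ from $\tilde O(H(V+\log(1/\delta))/\epsilon^2)$ visits.

## 6 Future Work

We have not optimized the logarithmic factors or the dependence on $V$. For unknown rewards and $\epsilon<e^{-H}$, we do not know whether the extra factor in Theorem 4 is needed.

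Another question is whether the return distribution of the empirical MDP also attains the optimal TV rate. A positive answer would remove the need for layers.

## References

- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
- D. Berend and A. Kontorovich. On the convergence of the empirical distribution. arXiv, 2012.
- C. L. Canonne. A short note on learning discrete distributions. arXiv, 2020.
- J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications*, 1986.
- Y. Chandak et al. Universal off-policy evaluation. *NeurIPS*, 2021.
- L. Devroye. A note on the usefulness of superkernels in density estimation. *Annals of Statistics*, 1992.
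- R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.
- J. Gerstenberg, R. Neininger and D. Spiegel. On solutions of the distributional Bellman equation. *Electronic Research Archive*, 2023.
- S. Janson. Tail bounds for sums of geometric and exponential variables. *Statistics & Probability Letters*, 2018.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Y. Peng, L. Zhang and Z. Zhang. Statistical efficiency of distributional temporal difference learning. *NeurIPS*, 2024.
- M. Rowland et al. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.
- S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 1996.
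- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Wang, S. S. Du, L. F. Yang and S. M. Kakade. Is long horizon RL more difficult than short horizon RL? *NeurIPS*, 2020.
- S. Wang and W. Chen. Pure exploration bandit problem with general reward functions depending on full distributions. arXiv, 2021.
- R. Wu, M. Uehara and W. Sun. Distributional offline policy evaluation with predictive error guarantees. *ICML*, 2023.
- L. Zhang, Y. Peng, J. Liang, W. Yang and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.

## A Proofs of Propositions

### A.1 Proof of Proposition 1

Put $\hat f(x)=N^{-1}\sum_i\varphi(x-Y_i)$ and $f(x)=\mathbb E\varphi(x-Y_1)$. Both are densities on $[0,H+w]$.

**Truncation.** The variable $Y_1$ is within $H\gamma^m$ of the infinite composition. By (1),
$$\Lambda_{TV}(f,\varphi*\nu)\le VM\gamma^m/2.\tag{3}$$

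**Covariances.** The sequence $(Y_i)$ is stationary, and $Y_i$ and $Y_{i+d}$ are independent for $d\ge m$. Fix $1\le d<m$, and regard $F_d=A_1\circ\cdots\circ A_d$ as an affine map of $\mathbb R$. It is independent of $Y_{1+d}$, and its slope lies in $[0,\gamma^d]$.

Both $Y_1$ and $F_d(Y_{1+d})$ are images of points of $[0,H]$ under $A_1\circ\cdots\circ A_m$. Hence
$$|F_d(Y_{1+d})-Y_1|\le H\gamma^m\le w .$$
If $\varphi(x-Y_1)\varphi(x-Y_{1+d})\ne0$, then $Y_1$ and $Y_{1+d}$ both lie in $[x-w,x]$, and so
$$|F_d(x)-x|\le|F_d(x)-F_d(Y_{1+d})|+|F_d(Y_{1+d})-Y_1|+|Y_1-x|\le3w .$$
The event $|F_d(x)-x|\le3w$ depends only on $F_d$. Let $q_d(x)$ be its probability. Independence and the bound $\varphi\le V/(2w)$ give
$$\mathbb E[\varphi(x-Y_1)\varphi(x-Y_{1+d})]\le\frac{V}{2w}\,q_d(x)f(x).\tag{4}$$

For every realization of $F_d$, the set $\{x:|F_d(x)-x|\le3w\}$ is an interval of length at most $6w/(1-\gamma^d)$. Since $\gamma^d\le e^{-d/H}\le(1+d/H)^{-1}$,
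$$\int q_d(x)\,dx\le6w\,(1+H/d).\tag{5}$$

**Expected error.** We have $\mathbb E\varphi(x-Y_1)^2\le Vf(x)/(2w)$. Because $\varphi\ge0$, each covariance is at most the corresponding product moment in (4). Therefore
$$\operatorname{Var}\hat f(x)\le\frac{f(x)\Gamma(x)}{N},\qquad \Gamma(x)=\frac{V}{2w}\Big(\mathbf 1_{[0,H+w]}(x)+2\sum_{d=1}^{m-1}q_d(x)\Big).$$
The assumption on $m$ gives
$$H\sum_{d<m}\frac1d\le H\log(eH)+H\log(m/H)\le2m .$$
Together with (5), this shows
$$\int\Gamma\le\frac V2\big(M+1+12(m-1)+24m\big)\le\frac V2(M+36m).$$
By Jensen's inequality, the Cauchy–Schwarz inequality and $\int f=1$,
$$\mathbb E\Lambda_{TV}(\hat f,f)\le\frac12\int\sqrt{\frac{f\,\Gamma}{N}}\le\sqrt{\frac{V(M+36m)}{8N}}.\tag{6}$$

**Concentration.** Divide the maps into $N/m+1\le2N/m$ independent blocks of $m$ consecutive maps. Changing one block changes at most $2m$ of the $Y_i$, and so changes $\Lambda_{TV}(\hat f,f)$ by at most $2m/N$. The squares of these bounds sum to at most $8m/N$. By McDiarmid's inequality, the distance exceeds its mean by more than $2\sqrt{m\log(1/\delta)/N}$ with probability at most $\delta$. Combining this with (3) and (6) completes the proof. ∎

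### A.2 Proof of Proposition 2

For the analysis, extend every queue by infinitely many independent samples. The actual algorithm agrees with the extended one unless an original queue runs out. For a fixed starting state, each step reads an unread sample, so the simulation follows the true process. Different starting states may share samples, and we combine them only through union bounds.

**Step 1: the levels.** Put $\beta=1-1/m$, and define
$$G(s,x)=\sum_{t\ge0}\beta^t\Pr{}_s[S_t=x],\qquad g(s)=G(s,s)\in[1,m].$$
By the strong Markov property and the memoryless trajectory length, the number of visits to $s$ in a pilot trajectory from $s$ is geometric with mean $g(s)$.

Apply the geometric tail bounds of Appendix B to the visit counts and to the lengths. With probability at least $1-3|\mathcal S|e^{-k/6}\ge1-\delta/3$, no pilot queue runs out, and
$$g(s)/2\le\hat g(s)\le2g(s)\qquad\text{for all }s.$$
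Condition on a pilot outcome with these properties. Since $\hat g(s)\le2m$, we have $\ell(s)=\lfloor\log_2\hat g(s)\rfloor$. Consequently,
$$\ell(x)\le\ell(s)\ \Longrightarrow\ g(x)\le2\hat g(x)\le4\hat g(s)\le8g(s).\tag{7}$$

**Step 2: the queues are long enough.** Let $T_s\ge1$ be the first return time to $s$, possibly infinite, and put
$$u(s,x)=\mathbb E_s\sum_{t<T_s}\beta^t\,\mathbf 1[S_t=x].$$
Splitting the trajectory at $T_s$ gives $G(s,x)=u(s,x)+\mathbb E_s[\beta^{T_s}]\,G(s,x)$. Taking $x=s$ shows that $g(s)=1/(1-\mathbb E_s\beta^{T_s})$, so $G(s,x)=g(s)u(s,x)$. Splitting instead at the first visit to $x$ gives $G(s,x)\le g(x)$. Thus
$$u(s,x)\le g(x)/g(s).$$

Let $W\in[0,m]$ be the number of samples of $x$ read in one excursion from $s$. If $\ell(x)>\ell(s)$, then $W=0$. Otherwise, (7) and the bound $\beta^t\ge1/e$ for $t<m$ give $\mathbb EW\le e\,u(s,x)\le8e$. By convexity,
$$\mathbb Ee^{W/m}\le1+(e-1)\,\mathbb EW/m\le e^{38/m}.$$
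There are at most $2N$ independent excursions from $s$. By Markov's inequality, they read more than $80N$ samples of $x$ with probability at most $e^{(76-80)N/m}$. Summing over all pairs $(s,x)$ bounds the probability of running out by $|\mathcal S|^2e^{-4N/m}\le\delta/3$.

**Step 3: the error made at one state.** For integers $t\ge0$, let $\varphi_t(x)=\gamma^t\varphi(\gamma^tx)$, which is a $(w\gamma^{-t},V)$-kernel. Write $\Lambda_t=\Lambda_{\varphi_t}$ and $\rho=\mathit{rad}(\delta/(3m|\mathcal S|))$.

Let $F(x)=b+\gamma^\sigma x$ for an integer $\sigma\ge0$, and let $F_\#\mu$ denote the image of $\mu$ under $F$. TV distance is invariant under invertible affine maps, so
$$\Lambda_t(F_\#\mu,F_\#\mu')=\Lambda_{t+\sigma}(\mu,\mu').\tag{8}$$
By (1), any two laws on $[0,H]$ satisfy
$$\Lambda_t(\mu,\mu')\le VM\gamma^m/2\le\rho\qquad\text{for }t\ge m.\tag{9}$$

Fix $s$, and condition also on all samples and random choices used at higher levels. The maps built for $s$ are then i.i.d. They have slopes in $[0,\gamma]$, and they preserve $[0,H]$ because $0\le b\le(1-\gamma^\tau)H$. Let $\nu_s$ be their limit law.

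Apply Proposition 1 to each $\varphi_t$ with $t<m$, noting that widening the kernel only decreases $\mathit{rad}$. Use (9) for $t\ge m$. A union bound shows that, with probability at least $1-\delta/3$,
$$\Lambda_t(\hat\eta_s,\nu_s)\le\rho\qquad\text{for all $s$ and all }t\ge0.\tag{10}$$

**Step 4: passing errors between levels.** Assume (10). We prove by downward induction on $j$ that
$$\Lambda_t(\hat\eta_s,\eta_s)\le(J-j+2)\rho\qquad\text{for all $s$ of level $j$ and all }t\ge0.$$

Hold the estimates at higher levels fixed. To generate $\nu_s$, concatenate fresh excursions up to and including the first one that does not end at $s$. This is a trajectory of the true process, stopped at a stopping time $\sigma\le\infty$. Put $b=\sum_{i<\sigma}\gamma^iR_i$.

If $\sigma=\infty$, the limit of the maps and the true return both equal $b$. Otherwise, conditionally on the stopped trajectory, the true return is $b+\gamma^\sigma Z'$ with $Z'\sim\eta_{S_\sigma}$, and the limit of the maps is $b+\gamma^\sigma Z$. There are two cases.

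- The last excursion reached a higher level, so $Z\sim\hat\eta_{S_\sigma}$. By (8) and induction, the two conditional laws are within $(J-j+1)\rho$ in $\Lambda_t$. This case cannot occur when $j=J$.
- The last excursion was cut off after $m$ steps, so $Z=0$ and $\sigma\ge m$. By (8) and (9), the two conditional laws are within $\rho$.

Joint convexity gives $\Lambda_t(\nu_s,\eta_s)\le(J-j+1)\rho$. Adding (10) completes the induction. Taking $t=0$ and summing the three failure probabilities proves the proposition. ∎

## B Standard Inequalities

**DKW inequality** (Massart, 1990). If $\hat\mu$ is the empirical law of $N$ independent samples from $\mu$, then $\Pr[\Lambda_K(\hat\mu,\mu)>z]\le2e^{-2Nz^2}$.

**McDiarmid's inequality** (McDiarmid, 1989). Let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. Then $\Pr[X\ge\mathbb EX+z]\le\exp(-2z^2/\sum_ic_i^2)$.

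**Geometric tails** (Janson, 2018). Let $\bar X$ be the average of $k$ independent geometric variables on $\{1,2,\dots\}$ with mean $a$. Then $e^{-k(\lambda-1-\log\lambda)}$ bounds $\Pr[\bar X\ge\lambda a]$ for $\lambda\ge1$, and bounds $\Pr[\bar X\le\lambda a]$ for $0<\lambda\le1$. For $\lambda=2$ and $\lambda=1/2$, this is at most $e^{-k/6}$.

**Bretagnolle–Huber inequality** (see Tsybakov, 2009). For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

**Learning a discrete distribution** (see Canonne, 2020). For $d\ge2$ and $\epsilon$ below an absolute constant, learning an arbitrary law on $d$ points within TV distance $\epsilon$, with probability at least $7/8$, requires $\Omega(d/\epsilon^2)$ samples.
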